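# U-STATISTIC PROCESSES OF GROWING DEGREE: MATCHING BOUNDS FOR THE REMAINDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting off each argument of a kernel $h$ of degree $m$ at its own threshold turns a U-statistic of $n$ i.i.d. observations into a process with $m$ parameters. We determine how well its Hájek projection can approximate this process uniformly. For $2\le m\le n$ and every law with continuous marginals, the constant kernel has an error of at least $cm/n$ with probability at least $c$. Conversely, for $p\ge2$ the $L_p$ norm of the error never exceeds $Cp(m/n)\|h\|_p$. Both constants are absolute. For the constant kernel and independent continuous coordinates, the error is asymptotic in probability to $m/(en)$ if $m\to\infty$ and $m/n\to0$. If half-lines are replaced by a countable VC class that contains the whole space and has star number $s$, the worst error has order $m(p+\ln\min(m,s))/n$ as long as this is at most 1, with constants depending only on the VC dimension. Thus the worst error tends to zero exactly when $m=o(n)$ on a line, and exactly when $m=o(n/\ln n)$ for arcs of a circle.

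*Key words and phrases.* U-statistic processes, infinite-order U-statistics, Hájek projection, lower bounds, dimension-free maximal inequalities.

## 1. Introduction and main results

Let $\mathbf X_i=(X_{i1},\dots,X_{im})$, $1\le i\le n$, be independent identically distributed (i.i.d.) random vectors with marginal laws $F_1,\dots,F_m$, where $2\le m\le n$. Put $\mu=F_1\otimes\dots\otimes F_m$ and, for $f\in L_1(\mu)$,
$$U_n[f]=\frac{(n-m)!}{n!}\sum f(X_{i_11},\dots,X_{i_mm}),$$
the sum being over distinct $i_1,\dots,i_m$. The coordinates of $\mathbf X_i$ may be dependent in any way. When they all coincide we speak of the *one-sample case*, and $U_n[f]$ is the U-statistic of Hoeffding (1948).

A kernel $h$ generates the process
$$U_n(u)=U_n\big[h\,1_{(-\infty,u_1]\times\dots\times(-\infty,u_m]}\big],\qquad u\in(-\infty,\infty]^m .$$
Let $\widehat U_n(u)$ be its Hájek projection, including the mean, and let $R_n=U_n-\widehat U_n$. Norms of kernels refer to $\mu$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

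For $m=2$ and $p\ge2$, Stute (1994) proved with two-parameter martingales that, in our normalization,
$$\Big\|\sup_u|R_n(u)|\Big\|_p\le C(p)\,n^{-1}\|h\|_p .\tag{1.1}$$
He covered one sample, two samples and paired observations. He also remarked that higher degrees can be treated, and that the essential requirement on each coordinate is a linear order. We ask how far these two remarks can be taken. How large may the degree be, and what is lost without the order?

For fixed degree there is a general theory of U-processes; see Nolan and Pollard (1987), Arcones and Giné (1993) and Sherman (1994). Growing degrees were studied by Heilig and Nolan (2001), Song, Chen and Kato (2019) and, for a single kernel, Minsker (2023). Two recent results are closest to our question. Ritzwoller and Syrgkanis (2024) bound the largest Hájek remainder of $d$ kernels under the condition $m\ln(dn)\le cn$. Minsker and Yao (2026) bound the Hoeffding components over bounded Euclidean classes with exponent $v$, and deduce a deviation inequality when $vm^2\le cn$.

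For the process $U_n(u)$, however, the index set grows with the degree. The orthants have VC dimension $m$, and even two thresholds per coordinate give $d=2^m$. The two conditions then restrict $m$ to the orders $n^{1/2}$ and $n^{1/3}$. Iterating Doob's inequality in $m$ parameters costs a factor exponential in $m$. Our first theorem shows that the true limit is $m=o(n)$.

**THEOREM 1.1.** *Let $2\le m\le n$.*

(a) *For every law of $\mathbf X_1$ with continuous marginals, the kernel $h\equiv1$ satisfies*
$$\mathbb P\Big(\sup_u|R_n(u)|\ge c\,\frac mn\Big)\ge c .$$

(b) *For every law of $\mathbf X_1$, every $2\le p<\infty$ and every $h\in L_p(\mu)$,*
$$\Big\|\sup_u|R_n(u)|\Big\|_p\le C\,\frac{pm}{n}\,\|h\|_p .$$

In the one-sample case with $p=2$, Hoeffding's variance formula shows that $m/n$ is already the worst order for a single U-statistic. So the supremum over $m$ parameters costs only an absolute factor in the worst case. We know of no earlier bound of this kind. Applying (b) to $h1_{\{x\le u_0\}}$ gives a local version that needs integrability only below $u_0$.

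We also obtain an inequality of Dvoretzky–Kiefer–Wolfowitz (1956) type. Up to the constant, its exponent is that of Hoeffding's (1963) bound for one fixed $u$.

**COROLLARY 1.1.** *If $|h|\le1$, then for all $x>0$,*
$$\mathbb P\Big(\sup_u|U_n(u)-\mathbb EU_n(u)|>x\Big)\le8e^{-cnx^2/m},\qquad \mathbb P\Big(\sup_u|R_n(u)|>x\Big)\le8e^{-cnx/m}.$$

For independent coordinates the lower bound can be made exact.

**THEOREM 1.2.** *Let $h\equiv1$, and let the coordinates of $\mathbf X_1$ be independent with continuous laws. If $m\to\infty$ and $m/n\to0$, then*
$$\frac nm\sup_u|R_n(u)|\to\frac1e\quad\text{in probability},$$
*although $\|R_n(u)\|_2\le[n(n-1)]^{-1/2}$ for each fixed $u$.*

Hence any inequality bounding $\|\sup_u|R_n(u)|\|_2$ by $\sup_u\|R_n(u)\|_2$ must, in general, lose a factor of order at least $m$.

We turn to the role of the order. Let the $X_{ir}$ take values in a standard Borel space $\mathcal X$ with at least two points. Let $\mathcal C$ be a countable class of measurable sets, of finite VC dimension $V$, containing $\mathcal X$ and at least one other set. For $A=A_1\times\dots\times A_m$ with all $A_r\in\mathcal C$, put $U_n(A)=U_n[h1_A]$, and define $R_n(A)$ as before. Write
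$$U_n(A)=\sum_{k=0}^mH_k(A)$$
for the Hoeffding decomposition, so that $R_n=\sum_{k\ge2}H_k$.

The *star number* $s\le\infty$ of $\mathcal C$ is the supremum of those $j$ for which there are points $y_1,\dots,y_j$ and sets $B_1,\dots,B_j\in\mathcal C$ with
$$y_a\notin B_b\quad\text{if and only if}\quad a=b.\tag{1.2}$$
This is the star number of Hanneke and Yang (2015), with the center of the star fixed at $\mathcal X$. Half-lines have $V=s=1$. For $2\le p<\infty$ set
$$\tau=\min(m,s),\qquad \theta=\frac{m(p+\ln\tau)}n,\qquad\lambda=\max(\theta^{1/2},\theta).$$
Constants denoted by $C_V$ depend only on $V$.

**THEOREM 1.3.** *For every law of $\mathbf X_1$, every $h\in L_p(\mu)$ and $1\le k\le m$,*
$$\Big\|\sup_A|H_k(A)|\Big\|_p\le(C_V\lambda)^k\|h\|_p .\tag{1.3}$$
*Moreover,*
$$\Big\|\sup_A|U_n(A)-\mathbb EU_n(A)|\Big\|_p\le C_V\theta^{1/2}\|h\|_p,\qquad\Big\|\sup_A|R_n(A)|\Big\|_p\le C_V\theta\|h\|_p.\tag{1.4}$$

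For $\theta\le1$ the remainder bound cannot be improved for any class, even with bounded symmetric kernels.

**THEOREM 1.4.** *For every class $\mathcal C$ as above, $2\le m\le n$ and $2\le p<\infty$, there are a law $F$ on $\mathcal X$ and a symmetric kernel with $|h|\le1$ such that, in the one-sample case,*
$$\Big\|\sup_A|R_n(A)|\Big\|_p\ge c\min(1,\theta).$$

The following dichotomy is immediate from the last two theorems.

**COROLLARY 1.2.** *Fix $\mathcal C$ as above and let $2\le m=m_n\le n$. Consider the supremum of $\|\sup_A|R_n(A)|\|_2$ over all laws and all kernels with $\|h\|_2\le1$. If $s<\infty$, it tends to zero if and only if $m=o(n)$. If $s=\infty$, it tends to zero if and only if $m=o(n/\ln n)$.*

The reason the dimension disappears is that a product set which is far from the whole space in many coordinates has exponentially small measure. This smallness survives when the nonconstant part of each factor of $1_A$ is amplified by $\sqrt{3/2}$. By duality we may therefore damp the high-order components of $h$. What is left is a square-summable family of suprema, each over at most $k$ coordinates. The lower bounds use (1.3) as well, since it isolates $H_2$ as the leading part of $R_n$.

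Two examples illustrate the dichotomy. In each we take a countable dense set of parameters and include the whole space.

**EXAMPLE 1.1 (Intervals and multivariate data).** No interval contains the outer two of three points and omits the middle one. So intervals have $s=2$, and cutting off each argument on both sides preserves the order $pm/n$. For orthants in $\mathbb R^d$, each point in (1.2) must be the strict maximum in some coordinate, whence $s\le d$. The same order holds, with a constant depending on $d$. A linear order is therefore not necessary.

**EXAMPLE 1.2 (Circular data).** Arcs of a circle have $V=3$ and $s=\infty$, because an arc can omit any one of finitely many points. The same is true of half-planes, as points in convex position show. For fixed degree the analogue of (1.1) holds for both classes. For growing degree and $p=2$, the worst remainder has order $m\ln m/n$ as long as this is at most 1.

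## 2. Proofs

We begin with Theorem 1.3. Let $E_r$ integrate the $r$th variable with respect to $F_r$, and put
$$D_r=\mathrm{Id}-E_r,\qquad T_r=E_r+\sqrt{2/3}\,D_r .$$
The operator $T_r$ is the usual noise operator [cf. Bonami (1970)]. A subscript $S\subset\{1,\dots,m\}$ denotes the product over $r\in S$. The functions $f_S=D_SE_{S^c}f$ are orthogonal, their sum is $f$, and
$$H_k(A)=\sum_{|S|=k}U_n[(h1_A)_S].$$
For a product set $A$ we always write
$$t_r=F_r(A_r^c),\qquad t=\sum_{r=1}^mt_r,\qquad 1_{A_S}(x)=\prod_{r\in S}1_{A_r}(x_r).$$

Fix $1\le k\le m$. Choose disjoint blocks $\mathcal I_1,\dots,\mathcal I_k\subset\{1,\dots,n\}$ of size $N=\lfloor n/k\rfloor\ge n/(2k)$, and let
$$\nu_{lr}=\frac1N\sum_{i\in\mathcal I_l}\delta_{X_{ir}}-F_r$$
act on the $r$th variable. We use Hoeffding's (1963) averaging device. If $r_1,\dots,r_k$ is any enumeration of $S$, then $U_n[f_S]$ is the average of $\nu_{1r_1}\cdots\nu_{kr_k}E_{S^c}f$ over all permutations of $\mathbf X_1,\dots,\mathbf X_n$.

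For $K=\{r_1<\dots<r_d\}$ with $0\le d\le k$, put $\nu_K=\nu_{1r_1}\cdots\nu_{dr_d}$. Define
$$Y_d(A)=\sum_{|K|=d}\frac1{(k-d)!}\sum_{r_{d+1},\dots,r_k}\nu_K\,\nu_{d+1,r_{d+1}}\cdots\nu_{kr_k}E_{S^c}\big(1_AE_JD_Kh\big).$$
The inner sum is over distinct elements of $K^c$, with $J=\{r_{d+1},\dots,r_k\}$ and $S=K\cup J$. For each $S$ we have $h=\sum_{K\subset S}E_{S\setminus K}D_Kh$. Hence $H_k$ is the permutation average of $Y_0+\dots+Y_k$, and
$$\Big\|\sup_A|H_k(A)|\Big\|_p\le\sum_{d=0}^k\Big\|\sup_A|Y_d(A)|\Big\|_p.\tag{2.1}$$

The right-hand side will be controlled by
$$Z_l=\sup_A\frac{\sum_r|\nu_{lr}(A_r)|}{k+t},\qquad g_K=T_{K^c}D_Kh,\qquad G_K=\sup_A\big\|\nu_K(1_{A_K}g_K)\big\|_{L_2(\mu)} .$$
The last norm integrates the variables outside $K$. Thus $G_K$ is a random variable that depends on the first $|K|$ blocks only.

**LEMMA 2.1.** *For $0\le d\le k$,*
$$\sup_A|Y_d(A)|\le e^{k/2}4^{k-d}\Big(\prod_{l=d+1}^kZ_l\Big)\sum_{|K|=d}G_K .$$

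PROOF. The function $E_JD_Kh$ does not depend on the variables in $J$. So a summand of $Y_d(A)$ is the product of $\prod_{l>d}\nu_{lr_l}(A_{r_l})$ and the $L_2(\mu)$ inner product
$$\big\langle1_{A_{S^c}},\,\nu_K(1_{A_K}D_Kh)\big\rangle=\big\langle T_{K^c}^{-1}1_{A_{S^c}},\,\nu_K(1_{A_K}g_K)\big\rangle .$$
Here we used that $T_{K^c}$ is self-adjoint and acts only on the variables outside $K$. Since $T_r^{-1}=E_r+\sqrt{3/2}\,D_r$,
$$\|T_r^{-1}1_{A_r}\|_2^2=(1-t_r)^2+\tfrac32t_r(1-t_r)\le1-t_r/2 .$$
Also $\sum_{r\notin S}t_r\ge t-k$. The inner product is therefore at most $e^{(k-t)/4}G_K$ in absolute value. Summing over $r_{d+1},\dots,r_k$ gives, with $j=k-d$,
$$|Y_d(A)|\le e^{(k-t)/4}\frac{(k+t)^j}{j!}\Big(\prod_{l>d}Z_l\Big)\sum_{|K|=d}G_K .$$
Finally, $(k+t)^j/j!\le4^je^{(k+t)/4}$. □

The star number enters only through the next lemma. Its first step is the bound of Hanneke and Yang (2015) on the capacity function of Alexander (1987).

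**LEMMA 2.2.** *Let $\nu$ be the empirical measure of $N$ independent observations from $F$, minus $F$. Put*
$$W(\delta)=\sup\{|\nu(B)|:B\in\mathcal C,\ F(B^c)\le\delta\}.$$
*For $\delta\ge1/m$ and $q\ge1$,*
$$\|W(\delta)\|_q\le C_V\bigg[\sqrt{\frac{\delta(q+\ln\tau)}N}+\frac{q+\ln\tau}N\bigg].$$

PROOF. From a finite union of the sets $B^c$ in question, delete redundant members one at a time. Each remaining member contains a point lying in no other, so at most $s$ remain. By countability, the union of all these sets has measure at most $\min(1,s\delta)\le\tau\delta$.

We now use the local maximal inequality of Giné and Koltchinskii (2006), in the form given by Chernozhukov, Chetverikov and Kato [(2014), Corollary 5.1]. Consider a countable class of sets of VC dimension at most $V$, each of measure at most $\delta$, whose union has measure at most $\tau\delta$. With the indicator of the union as envelope, that inequality gives
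$$\mathbb EW(\delta)\le C_V\big[\sqrt{\delta\ln(e\tau)/N}+\ln(e\tau)/N\big].$$
Bousquet's (2002) inequality yields
$$\mathbb P\big(W(\delta)>2\mathbb EW(\delta)+\sqrt{2\delta x/N}+2x/N\big)\le e^{-x},\qquad x>0 .$$
Integrating this tail proves the lemma. □

**LEMMA 2.3.** *For each $l$, $\|Z_l\|_p\le C_V\lambda$.*

PROOF. Put $a=k/m$, so that $(p+\ln\tau)/N\le2\theta a$. Apply Lemma 2.2 to $\nu_{lr}$. The variables $W_j=W(2^ja)$, $j\ge0$, satisfy $\|W_j\|_{4p}\le C_V2^{j/2}\lambda a$. Let
$$M_r=\sup_{B\in\mathcal C}\big(|\nu_{lr}(B)|-\lambda F_r(B^c)\big)\ge0 .$$
Sorting the sets by the size of $F_r(B^c)$, we get
$$M_r\le W_0+\sum_{j\ge1}(W_j-2^{j-1}\lambda a)_+\le W_0+\sum_{j\ge1}\frac{W_j^4}{(2^{j-1}\lambda a)^3}.$$
Hence $\|M_r\|_p\le C_V\lambda k/m$. Since $\sum_r|\nu_{lr}(A_r)|\le\lambda t+\sum_rM_r$, we have $Z_l\le\lambda+k^{-1}\sum_rM_r$, and the claim follows. □

Next we show that the damped kernels $g_K$ are square summable with no loss in $m$.

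**LEMMA 2.4.** *Fix $0\le j\le d$. For $|I|=j$, define a function $Q_I\ge0$ of the variables in $I$ by*
$$Q_I^2=\sum_{K\supset I,\ |K|=d}E_{I^c}\big(|g_K|^2\big).$$
*Then $\sum_{|I|=j}\|Q_I\|_p^p\le6^{dp/2}\|h\|_p^p$.*

PROOF. For any square integrable $f$, orthogonality gives
$$\sum_{|K|=d}\|T_{K^c}D_Kf\|_2^2=\sum_{|S|\ge d}\binom{|S|}d\Big(\frac23\Big)^{|S|-d}\|f_S\|_2^2\le3^d\|f\|_2^2,\tag{2.2}$$
because a binomial probability is at most 1. Each $K$ contains at most $2^d$ sets $I$, so the case $p=2$ follows.

If $h$ is bounded, fix the variables $x_I$ and apply (2.2), with $d-j$ in place of $d$, to $D_Ih(x_I,\cdot)$. This function is bounded by $2^j\|h\|_\infty$. Thus
$$Q_I^2\le3^{d-j}4^j\|h\|_\infty^2\le6^d\|h\|_\infty^2 .$$

Consider the linear map that sends $h$ to the function
$$(I,x_I)\mapsto\big(1_{\{K\supset I\}}\,g_K(x_I,\cdot)\big)_{|K|=d}.$$
This function is defined on the disjoint union of the probability spaces $\mathcal X^I$, $|I|=j$. It takes values in the Hilbert space $\bigoplus_KL_2(\mu)$, and its pointwise norm is $Q_I(x_I)$. We have shown that the map has norm at most $6^{d/2}$ on both $L_2$ and $L_\infty$, and the argument is the same for complex $h$. The Riesz–Thorin theorem completes the proof. □

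**LEMMA 2.5.** *For $0\le d\le k$,*
$$\Big\|\sum_{|K|=d}G_K\Big\|_p\le C_V^k\lambda^d\|h\|_p .$$

PROOF. Since $G_\varnothing\le\|h\|_2$, assume $d\ge1$. The sum of the $G_K$ is a seminorm of the array $(\nu_K(1_{A_K}g_K))_{K,A}$. We may therefore symmetrize one block at a time. At the cost of a factor $2^d$, this replaces every $\nu_{lr}$ by $N^{-1}\sum_{i\in\mathcal I_l}\varepsilon_i\delta_{X_{ir}}$, where the $\varepsilon_i$ are independent random signs. Call the resulting variables $G_K^\varepsilon$.

We need the following case of Theorem 8.2 of Bednorz and Latała (2014). If $\mathcal S$ is a class of subsets of a finite index set with VC dimension at most $V$, and the $b_i$ are vectors in a Banach space, then for all $x>0$,
$$\mathbb P\Big(\sup_{S\in\mathcal S}\Big\|\sum_{i\in S}\varepsilon_ib_i\Big\|\ge x\Big)\le C_V\,\mathbb P\Big(C_V\Big\|\sum_i\varepsilon_ib_i\Big\|\ge x\Big).\tag{2.3}$$
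For half-lines this is just Lévy's inequality. It implies a comparison of $L_p$ norms with a constant independent of $p$.

Condition on the data and apply (2.3) in each of the $d$ blocks, absorbing the remaining suprema into the norm. This removes the indicators from $G_K^\varepsilon$. In a Hilbert space, $\|\sum\varepsilon_ib_i\|_{L_p}\le\sqrt p\,(\sum\|b_i\|^2)^{1/2}$. Using this $d$ times, together with Minkowski's inequality, we obtain
$$\big(\mathbb E_\varepsilon(G_K^\varepsilon)^p\big)^{1/p}\le C_V^d\Big(\frac pN\Big)^{d/2}\Big[N^{-d}\sum_{i_1\in\mathcal I_1,\dots,i_d\in\mathcal I_d}E_{K^c}(g_K^2)(X_{i_1r_1},\dots,X_{i_dr_d})\Big]^{1/2}.$$
For $\mathbf z_1,\dots,\mathbf z_d\in\mathcal X^m$ put
$$\Phi(\mathbf z_1,\dots,\mathbf z_d)=\sum_{K=\{r_1<\dots<r_d\}}E_{K^c}(g_K^2)(z_{1r_1},\dots,z_{dr_d}),$$
and let $\overline\Phi$ be the average of $\Phi(\mathbf X_{i_1},\dots,\mathbf X_{i_d})$ over $\mathcal I_1\times\dots\times\mathcal I_d$. Sum the conditional bounds over $K$, apply the Cauchy–Schwarz inequality, and only then integrate over the data. With $q=p/2$, the result is
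$$\Big\|\sum_{|K|=d}G_K\Big\|_p\le C_V^d\Big[\Big(\frac pN\Big)^d\binom md\Big]^{1/2}\|\overline\Phi\|_q^{1/2}.\tag{2.4}$$
We shall twice use the estimate
$$\binom mjN^{-j}\le\frac{k^j}{j!}\Big(\frac{2m}n\Big)^j\le e^k\Big(\frac{2m}n\Big)^j.\tag{2.5}$$

To bound $\overline\Phi$ we iterate Rosenthal's inequality, as in Giné, Latała and Zinn (2000). The mean $\bar\xi$ of $N$ i.i.d. copies of $\xi\ge0$ satisfies
$$\mathbb E\bar\xi^{\,q}\le(2e\,\mathbb E\xi)^q+(2q)^qN^{1-q}\,\mathbb E\xi^q.\tag{2.6}$$
Indeed, $(y+z)^{q-1}\le ey^{q-1}+(q+1)^{q-1}z^{q-1}$, as one sees by comparing $z$ with $y/q$. For $\Sigma=N\bar\xi$ this gives
$$\mathbb E\Sigma^q=N\,\mathbb E\big(\xi_1\Sigma^{q-1}\big)\le e\,\mathbb E\Sigma\,(\mathbb E\Sigma^q)^{1-1/q}+(q+1)^{q-1}N\,\mathbb E\xi^q .$$
One of the two terms on the right is at least half of the left side, and (2.6) follows.

Applying (2.6) in each block yields
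$$\mathbb E\overline\Phi^{\,q}\le(2e)^{qd}\sum_{L\subset\{1,\dots,d\}}\big(p^qN^{1-q}\big)^{|L|}\,\mathbb E\Phi_L^q,$$
where $\Phi_L$ is $\Phi$ with the arguments outside $L$ integrated out. Let $|L|=j$, and group the terms of $\Phi_L$ according to $I=\{r_l:l\in L\}$. Each term in the group of $I$ equals $E_{I^c}(g_K^2)$, evaluated at a point that depends only on $I$ and $L$ and has law $\bigotimes_{r\in I}F_r$. So the group sums to at most $Q_I^2$ at that point. By Hölder's inequality and Lemma 2.4,
$$\mathbb E\Phi_L^q\le\binom mj^{q-1}6^{qd}\|h\|_p^p .$$
Now use (2.5) and
$$p(m/n)^{1-1/q}=p^{2/p}(pm/n)^{1-1/q}\le3\max(1,\theta).$$
We find $\|\overline\Phi\|_q\le C^k\max(1,\theta)^d\|h\|_p^2$. By (2.5) again, the bracket in (2.4) is at most $C^k\theta^d$. Since $\theta\max(1,\theta)=\lambda^2$, the lemma is proved. □

**PROOF OF THEOREM 1.3.** The factors in Lemma 2.1 depend on disjoint blocks and are therefore independent. So (1.3) follows from (2.1) and Lemmas 2.3 and 2.5.

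Take the constant $C_V$ in (1.3) to be at least 1. If $C_V\lambda\le1/2$, then $\lambda=\theta^{1/2}$, and summation over $k$ gives (1.4). Otherwise $\theta$ is bounded below in terms of $V$. In that case use
$$\Big\|\sup_A|U_n(A)|\Big\|_p\le\big\|U_n[|h|]\big\|_p\le\|h\|_p .$$
The two left-hand sides of (1.4) are then at most $2\|h\|_p$ and $(2+C_V\lambda)\|h\|_p$, which suffices. □

**NOTE 2.1.** Two reductions will serve for the lower bounds. First, if $V=1$ and $\theta$ is below a small absolute constant, summing (1.3) over $k\ge3$ gives
$$\Big\|\sup_A|R_n(A)-H_2(A)|\Big\|_p\le C\theta^{3/2}\|h\|_p.\tag{2.7}$$
Second, for $n'>n$ the process $R_{n'}$ is the average of the processes $R_n$ formed from all subsamples of size $n$. Hence $\|\sup_A|R_n(A)|\|_p$ is nonincreasing in $n$.

Consequently, a lower bound $c\theta$ for $\theta\le\theta_0$, where $\theta_0$ is any small absolute constant, implies a lower bound $c\min(1,\theta)$ for all $n\ge m$. If $\theta>\theta_0$, simply increase $n$ until $\theta_0/2\le\theta\le\theta_0$.

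**NOTE 2.2.** Let $h\equiv1$, and put
$$\xi_{ir}=1_{\{X_{ir}\notin A_r\}}-t_r,\qquad\Pi_{rr'}=\prod_{l\ne r,r'}(1-t_l).$$
Expanding the product $1_A$ shows that
$$H_2(A)=\frac1{2n(n-1)}\sum_{r\ne r'}\Pi_{rr'}\sum_{i\ne i'}\xi_{ir}\xi_{i'r'}.\tag{2.8}$$

**PROOF OF THEOREM 1.1.** By right continuity, thresholds in $\mathbb Q\cup\{\infty\}$ suffice. So (b) is the case $V=s=1$ of Theorem 1.3.

For (a), transform the marginals to be uniform on $[0,1]$, so that $t_r=1-u_r$. It is enough to prove that
$$\Big\|\sup_u|H_2(u)|\Big\|_2\ge cm/n\tag{2.9}$$
when $m/n$ is small. Note 2.1 then gives the same bound for $R_n$ and all $n\ge m$. The Paley–Zygmund inequality and (b) with $p=4$ turn this into (a).

If $m<128$, take $t_1=t_2=1/2$ and all other $t_r=0$. By (2.8),
$$\mathbb EH_2^2=\frac{1/16+(\mathbb E\xi_{11}\xi_{12})^2}{n(n-1)},$$
which gives (2.9).

Let $m\ge128$. Take $t_r=x_r/m$ with $x\in\{0,1\}^m$, and put $\eta_{ir}=1_{\{X_{ir}>1-1/m\}}-1/m$. All the weights $\Pi_{rr'}$ with $x_r=x_{r'}=1$ are equal and at least $1/e$. Therefore
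$$\sup_u|H_2(u)|\ge\frac{\max_x|P(x)|}{2en^2},\qquad P(x)=\sum_{r\ne r'}x_rx_{r'}\sum_{i\ne i'}\eta_{ir}\eta_{i'r'} .$$
Let $a_r$ and $b_r$ be the sums of $\eta_{ir}$ over two disjoint blocks of size $\lfloor n/2\rfloor$. From the conditional expectation of $P(x)$ given both blocks, subtract those given each block alone. What remains is $2P_0(x)$, where
$$P_0(x)=\sum_{r\ne r'}x_rx_{r'}a_rb_{r'} .$$
By Jensen's inequality, $3\mathbb E\max|P|\ge2\mathbb E\max|P_0|$. Since $P_0$ is affine in each variable, the maximum of $|P_0|$ is unchanged if $x$ ranges over $[0,1]^m$.

Write $|a|_1=\sum|a_r|$. Choose $y,z\in\{0,1\}^m$ with $|a\cdot y|\ge|a|_1/2$ and $|b\cdot z|\ge|b|_1/2$. If $|b\cdot y|\ge|b|_1/4$, take $x=y$. Failing that, if $|a\cdot z|\ge|a|_1/4$, take $x=z$. Otherwise take $x=(y+z)/2$. In each case $|a\cdot x|\,|b\cdot x|\ge|a|_1|b|_1/64$, and so
$$\max|P_0|\ge\frac{|a|_1|b|_1}{64}-\sum_r|a_rb_r| .$$
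The vectors $a$ and $b$ are independent, and all their entries have the same centered binomial law. With $\beta=\mathbb E|a_1|$ we get
$$\mathbb E\max|P_0|\ge(m^2/64-m)\beta^2\ge m^2\beta^2/128 .$$
When $m/n$ is small, the variance $\sigma^2$ of $a_1$ is at least $\max(1,cn/m)$, and $\mathbb Ea_1^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\beta\ge\sigma/2$, and (2.9) follows. □

**PROOF OF COROLLARY 1.1.** Apply Markov's inequality to (1.4) with $p=cnx^2/m$ and $p=cnx/m$, respectively, for a small $c$. If this $p$ is less than 2, the asserted bound exceeds 1. □

**PROOF OF THEOREM 1.2.** All the $X_{ir}$ are now independent. Hence the terms of the sums $U_n[f_S]$ are mutually orthogonal, and with $f=1_{\{x\le u\}}$,
$$\mathbb ER_n(u)^2=\sum_{|S|\ge2}\frac{(n-|S|)!}{n!}\|f_S\|_2^2\le\frac1{n(n-1)} .$$

For the limit, take uniform marginals again. By (2.7) we may replace $R_n$ by $H_2$. Put
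$$\alpha_r(t_r)=\frac1n\sum_i\xi_{ir},\qquad\Pi=\prod_r(1-t_r).$$
We first show that, uniformly in $u$,
$$\frac{2(n-1)}nH_2(u)=\Pi\Big(\sum_r\alpha_r\Big)^2+o_P(m/n).\tag{2.10}$$

Lemma 2.3 with $k=1$ gives $\sum|\alpha_r|\le(1+t)Z_1$, where $Z_1=O_P(\sqrt{m/n})$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give
$$\alpha^*=\max_r\sup|\alpha_r|=O_P\big(\sqrt{\ln m/n}\big).$$
Let $\omega_i=\#\{r:X_{ir}>u_r\}$. We have $\Pi_{rr'}\le e^{2-t}$ and $0\le\Pi_{rr'}-\Pi\le e^{2-t}(t_r+t_{r'})$. By (2.8), the error in (2.10) is therefore at most
$$e^{2-t}\Big[(1+2t)(1+t)\alpha^*Z_1+n^{-2}\sum_i(\omega_i+t)^2\Big].$$
The first term contributes $o_P(m/n)$.

For the second, put $\Delta_i=\#\{r:X_{ir}>1-m^{-1/2}\}-\sqrt m$, so that $\mathbb E\Delta_i^2\le\sqrt m$. At most $t\sqrt m$ of the $t_r$ exceed $m^{-1/2}$, whence $\omega_i\le(1+t)\sqrt m+\Delta_i$. Multiplying by $\omega_i$ and using $2\omega_i\Delta_i\le\omega_i^2+\Delta_i^2$ gives
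$$\omega_i^2\le2(1+t)\sqrt m\,\omega_i+\Delta_i^2 .$$
Since $n^{-1}\sum\omega_i\le t+(1+t)Z_1$, the second term contributes $O_P(\sqrt m/n)$ uniformly. This proves (2.10).

Now rescale by $v_r=mt_r$ and $w_r(v)=\sqrt{nm}\,\alpha_r(v/m)$, $0\le v\le m$. It remains to prove that
$$\sup_{v_1,\dots,v_m}\ \Pi\Big(\frac1m\sum_rw_r(v_r)\Big)^2\to\frac2e\quad\text{in probability}.\tag{2.11}$$
The $w_r$ are i.i.d. uniform tail empirical processes. As $m\to\infty$ and $n/m\to\infty$, they converge weakly on compact intervals to a standard Brownian motion $w$; see, for example, Mason (1988). Recall that
$$\mathbb E\sup_{v\ge0}\big(w(v)-bv\big)=\frac1{2b},\qquad b>0 .$$
We take $b=1/\sqrt2$.

*Upper bound.* Lemma 2.2 gives $\mathbb E\sup_{v\le T}w_r(v)^4\le CT^2$ for $T\ge1$. Hence
$$\mathbb E\sup_{v>T}\big(|w_r(v)|-bv\big)_+\le\sum_{j\ge0}\frac{C(2^{j+1}T)^2}{(b2^jT)^3}\le\frac CT .$$
For fixed $T$ and either sign, the variables $\sup_{v\le T}(\pm w_r(v)-bv)$ are i.i.d. and bounded in $L_4$. Their mean converges to a limit that is at most $1/(2b)$. Chebyshev's and Markov's inequalities, followed by $T\to\infty$, show that uniformly in $v_1,\dots,v_m$,
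$$\Big|\frac1m\sum_rw_r(v_r)\Big|\le bt+\frac1{2b}+o_P(1)=\frac{1+t}{\sqrt2}+o_P(1).$$
Since $\Pi\le e^{-t}$ and $e^{-t}(1+t)^2/2\le2/e$, the upper half of (2.11) follows.

*Lower bound.* Fix a finite set $\Gamma\subset[0,\infty)$ containing 0. Let $v_r$ be the smallest maximizer of $w_r(v)-bv$ on $\Gamma$, and let $v^*$ be the almost surely unique maximizer for $w$. The pairs $(v_r,w_r(v_r))$ are i.i.d., have bounded second moments and converge in law to $(v^*,w(v^*))$. Also $\max t_r\to0$. With this choice, the expression under the supremum in (2.11) tends in probability to
$$e^{-\mathbb Ev^*}\big(\mathbb Ew(v^*)\big)^2 .$$

Let $\Gamma$ increase to a dense set. The convex functions $\varphi_\Gamma(x)=\mathbb E\max_{v\in\Gamma}(w(v)-xv)$ increase to $1/(2x)$ on $(0,\infty)$. The number $-\mathbb Ev^*$ is a subgradient of $\varphi_\Gamma$ at $b$, so it converges to the derivative of the limit. Thus
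$$\mathbb Ev^*\to\frac1{2b^2}=1,\qquad\mathbb Ew(v^*)=\varphi_\Gamma(b)+b\,\mathbb Ev^*\to\sqrt2 .$$
This proves (2.11). □

**PROOF OF THEOREM 1.4.** By Note 2.1 we may assume that $\theta\le\theta_0$ for a small absolute $\theta_0$. We construct one example with remainder at least $cpm/n$. When $\tau$ exceeds a large absolute constant $\tau_0$, we construct another with remainder at least $cm\ln\tau/n$. The better of the available examples gives $c\theta$.

*First example.* Let $F$ be uniform on two points. Let $\chi$ be a measurable function with values $\pm1$ that separates them, and put
$$h(x)=e^{-1/2}\operatorname{Re}\prod_{r=1}^m\big(1+\mathrm i\,\chi(x_r)/\sqrt m\big).$$
This kernel is symmetric and $|h|\le1$. With $\Sigma=\sum_i\chi(X_{i1})$,
$$H_2(\mathcal X^m)=-\frac{m-1}{2\sqrt e}\cdot\frac{\Sigma^2-n}{n(n-1)} .$$
We have $\|\Sigma^2-n\|_p\ge\sqrt{2n(n-1)}\ge n$. Moreover, $j=\lfloor p\rfloor\le n$, and
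$$\mathbb E\Sigma^{2j}\ge\binom nj\frac{(2j)!}{2^j}\ge\Big(\frac{2nj}{e^2}\Big)^j .$$
Therefore $2\|\Sigma^2-n\|_p\ge\|\Sigma^2\|_p\ge np/e^2$, and $\|H_2(\mathcal X^m)\|_p\ge cpm/n$. By (2.7) for the class $\{\varnothing,\mathcal X\}$, the same bound holds for $R_n(\mathcal X^m)$ with a smaller $c$.

*Second example.* Take $y_1,\dots,y_\tau$ and $B_1,\dots,B_\tau$ as in (1.2). Let $F$ give mass $\pi=1/(2m)$ to each of $y_1,\dots,y_{\tau-1}$, and the rest to $y_\tau$. Let $h\equiv1$. For $b<\tau$, let $N_b$ be the number of observations at $y_b$, and put $\Delta_b=N_b-n\pi$. By (2.8),
$$H_2(B_b^m)\ge\frac{m(m-1)(1-\pi)^{m-2}}{2n(n-1)}\big(\Delta_b^2-\Delta_b-2n\pi\big).\tag{2.12}$$

Slud's (1977) inequality states that for $\pi\le1/4$ and integers $j$ with $n\pi\le j\le n$,
$$\mathbb P(N_b\ge j)\ge\mathbb P\Big(\mathcal N(0,1)\ge\frac{j-n\pi}{\sqrt{n\pi(1-\pi)}}\Big).$$
Since $\theta\le\theta_0$, we have $n\pi\ge\ln\tau\ge1$. So we may take $j=\lceil n\pi+\sqrt{n\pi\ln\tau}\rceil$. The normal threshold is then at most $(2/\sqrt3)(\sqrt{\ln\tau}+1)$, and the probability is at least $\tau^{-3/4}$ for $\tau\ge\tau_0$. By the inequality of Mallows (1968) for multinomial counts,
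$$\mathbb P(N_b<j\text{ for all }b<\tau)\le\prod_{b<\tau}\mathbb P(N_b<j)\le(1-\tau^{-3/4})^{\tau-1}\le\tfrac12 .$$

If $N_b\ge j$ and $\ln\tau\ge16$, the last factor in (2.12) is at least $\frac12n\pi\ln\tau$. Since $(1-\pi)^{m-2}\ge1/2$, it follows that
$$\mathbb E\max_{b<\tau}|H_2(B_b^m)|\ge c\,\frac{m\ln\tau}n .$$
On the support of $F$, the class $\{\mathcal X,B_1,\dots,B_\tau\}$ has VC dimension 1 and star number $\tau$. Apply (2.7) to this class with $p=2$. Replacing $H_2$ by $R_n$ then costs at most $C(m\ln\tau/n)^{3/2}$, which is less than half of the last bound if $\theta_0$ is small enough. □

## REFERENCES

ALEXANDER, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75** 379–423.

ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

BEDNORZ, W. and LATAŁA, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180** 1167–1203. Theorem numbering as in arXiv:1305.4292.

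BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

GINÉ, E. and KOLTCHINSKII, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143–1216.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

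HANNEKE, S. and YANG, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.* **16** 3487–3602.

HEILIG, C. and NOLAN, D. (2001). Limit theorems for the infinite-degree U-process. *Statist. Sinica* **11** 289–302.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

MALLOWS, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* **55** 422–424.

MASON, D. M. (1988). A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* **24** 491–506.

MINSKER, S. (2023). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

MINSKER, S. and YAO, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

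NOLAN, D. and POLLARD, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15** 780–799.

RITZWOLLER, D. M. and SYRGKANIS, V. (2024). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

SHERMAN, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* **22** 439–459.

SLUD, E. V. (1977). Distribution inequalities for the binomial law. *Ann. Probab.* **5** 404–412.

SONG, Y., CHEN, X. and KATO, K. (2019). Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. *Electron. J. Stat.* **13** 4794–4848.

STUTE, W. (1994). U-statistic processes: a martingale approach. *Ann. Probab.* **22** 1725–1744.
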